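# Sizing the Low-Rank Bottleneck of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head needs dimension of order $n$ to represent every $n\times n$ stochastic matrix exactly. This low-rank bottleneck is a standard argument for letting the head dimension grow with the number of tokens. The dimension needed for *approximation* has been understood only for special targets, chiefly sparse ones. We determine it for arbitrary targets, in every $\ell_p$ operator norm. For relative error $\varepsilon$, it is $\Theta_p(\min\{n,\varepsilon^{-p^*}\})$, where $p^*=\max\{p,p/(p-1)\}$. In particular, $O(\varepsilon^{-2})$ dimensions suffice in the spectral norm for any number of tokens, even with fixed sinusoidal keys. We also find the optimal trade-off between head dimension, number of heads, and precision. For arbitrarily small error, we show that the dimension is governed by the degeneracy of the support. Our constructions extend the adjacency-identifying embeddings of Müller and Morris and combine them with a Kadison–Singer-type sparsification theorem.

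## 1 Introduction

A transformer head mixes $n$ tokens with the matrix $\mathsf{softmax}(QK^T)$, where $Q,K\in\mathbb R^{n\times d}$. In practice, the head dimension $d$ is far smaller than $n$. Bhojanapalli et al. (2020) showed that such a head cannot represent all positive stochastic matrices. They called this the *low-rank bottleneck* and proposed setting $d$ to the sequence length. The same rank constraint underlies the softmax bottleneck of language models (Yang et al., 2018). However, rank arguments concern exact equality. Likhosherstov et al. (2023) took up the approximation problem and showed that $d=O(s^2\log n)$ suffices for targets with $s$ nonzero entries per row and column. To our knowledge, the problem has remained open for general targets.

A useful tool comes from graph learning. To simulate the Weisfeiler–Leman algorithm, Müller and Morris (2024) introduced *adjacency-identifying* embeddings, whose scores attain their row maximum exactly at a node's neighbors. Scaling these scores drives the softmax to the row-normalized adjacency matrix. They obtain such embeddings by factorizing the graph Laplacian, whose diagonal identifies nodes and whose off-diagonal entries identify edges. This factorization has $n$ columns, so it does not avoid the bottleneck. It does suggest designing the *ties* among the logits instead of approximating the logits themselves.

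**Present work.** We address the following question.

> *How large must attention heads be to approximate every stochastic matrix?*

First, in Section 3.1, we extend adjacency identification to weighted targets and characterize the dimension needed for a given support. Secondly, in Section 3.2, we answer the question for one head, up to a constant factor, in every $\ell_p$ operator norm. The required dimension is bounded independently of $n$ for $1<p<\infty$ and is linear in $n$ for $p\in\{1,\infty\}$. Lastly, in Section 4, we show that on long sequences, $H$ heads with $b$-bit entries need dimension

$$
\Theta_p\!\left(\frac{\varepsilon^{-p^*}}{H}\Big(1+\frac{\log n}{b}\Big)\right),
$$

and we derive positional encodings of constant dimension for graph transformers. Table 1 compares these results with earlier ones. All proofs are in the appendix.

**Related work.** Sanford et al. (2023) realize uniform averages over $s$ tokens in dimension $O(s\log n)$ at low precision and $O(s)$ at infinite precision. They also prove an $\Omega(s)$ lower bound on dimension times precision. Their infinite-precision construction uses cyclic polytopes (Gale, 1963), as does our basic one. Polynomials with prescribed roots also give low-rank sign representations of sparse graphs (Alon et al., 1985; Chanpuriya et al., 2020). Bounds for sign representations in terms of edge density go back to Reiterman et al. (1989). Signs alone do not suffice here, since we must prescribe the logits on the support.

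Other work compresses given heads under assumptions on their logits, such as bounded queries and keys (Shirzad et al., 2024) or decaying singular values (Lee, 2026). We make no such assumption. Amsel et al. (2025) separate low-rank from full-rank heads when queries and keys are linear functions of prescribed inputs. In our setting, as in that of Likhosherstov et al. (2023), the token embeddings may be chosen freely.

Our sparsification step applies a theorem of Kyng et al. (2020), which builds on the solution of the Kadison–Singer problem by Marcus et al. (2015). Using these results to sparsify undirected graphs is well known. Our sampling probabilities follow Spielman and Srivastava (2011) and Cohen et al. (2017). Our lower bounds adapt the sign-pattern counting of Alon et al. (1985) and the counting of spectrally distinct regular graphs by Carlson et al. (2019).

## 2 Background

A matrix $P\in\mathbb R^{n\times n}$ is *stochastic* if it is nonnegative and its rows sum to one. A *head of dimension* $d\ge1$ is a matrix $\mathsf{softmax}(QK^T)$ with $Q,K\in\mathbb R^{n\times d}$, where the softmax acts on rows. The rows $q_i$ of $Q$ are the *queries*, and the rows $\kappa_j$ of $K$ are the *keys*. We absorb the usual factor $1/\sqrt d$ into $Q$. A standard attention layer with fixed projection matrices computes this head from the token embeddings $[Q\;K]$.

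For $1\le p\le\infty$, let $p'$ be the conjugate exponent and $p^*=\max\{p,p'\}$. We write $\|M\|_p$ for the operator norm on $\ell_p$. A matrix $\hat P$ is an *$(\varepsilon,p)$-approximation* of $P$ if

$$
\|\hat P-P\|_p\le\varepsilon\|P\|_p .
$$

This controls the output on all value vectors at once. For $p=2$, it is the form of error used for fast attention algorithms (Zandieh et al., 2023). For $p=\infty$, it is the largest $\ell_1$ error of a row. Every stochastic matrix has $\|P\|_p\ge1$, with equality if $P$ is doubly stochastic.

A graph has *degeneracy* $\delta$ if $\delta$ is the largest minimum degree of a subgraph. Its nodes can then be ordered so that each has at most $\delta$ earlier neighbors. We view the support of a matrix as a bipartite graph on its rows and columns. Throughout, $n\ge2$ and $\log=\log_2$. A subscript $p$ in asymptotic notation means that the constants depend only on $p$.

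## 3 Expressive power of attention heads

We begin with sparse targets, which small heads approximate arbitrarily well. We then reduce arbitrary targets to sparse ones.

### 3.1 Heads for sparse matrices

Adjacency identification produces rows that are uniform on their support. To obtain arbitrary weights, we also need to address each element of the support separately.

**Definition 1 (Support-identifying).** Keys $\kappa_1,\dots,\kappa_n$ *identify* a set $B\subseteq[n]$ *with scale* $\Lambda$ if there are vectors $a$ and $a_j$, for $j\in B$, with entries in $[-\Lambda,\Lambda]$ such that:

1. $\langle a,\kappa_l\rangle=0$ for $l\in B$, and $\langle a,\kappa_l\rangle\ge1$ for $l\notin B$;
2. $\langle a_j,\kappa_j\rangle=1$, $\langle a_j,\kappa_l\rangle=0$ for $l\in B\setminus\{j\}$, and $\langle a_j,\kappa_l\rangle\ge0$ for all $l$.

The query $-a$ attains its maximum exactly on $B$, which is the adjacency-identifying condition of Müller and Morris. The vectors $a_j$ play the role of their node-identifying scores, but only within $B$. A large multiple of $-a$ selects the support, and the $a_j$ set the weights.

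**Lemma 2.** *Let $S$ be stochastic with at most $s$ nonzero entries per row. Suppose that the rows of $K$ identify the support of each row of $S$ with scale $\Lambda$. For every $\tau>0$, there is a matrix $Q$ with entries of absolute value at most $(s+1)\tau\Lambda$ such that, for all $p$,*

$$
\|\mathsf{softmax}(QK^T)-S\|_p\le2n^2e^{-\tau}.
$$

For example, let $\theta_j=2\pi j/n$ and take the sinusoidal keys $\kappa_j=\varphi_s(\theta_j)$, where

$$
\varphi_s(\theta)=(1,\cos\theta,\sin\theta,\dots,\cos s\theta,\sin s\theta)\in\mathbb R^{2s+1}. \tag{1}
$$

For $|B|\le s$, the function

$$
F_B(\theta)=\prod_{l\in B}\big(2-2\cos(\theta-\theta_l)\big) \tag{2}
$$

is linear in $\varphi_s(\theta)$, is nonnegative, and vanishes exactly at the angles of $B$. Suitable multiples of the coefficient vectors of $F_B$ and $F_{B\setminus\{j\}}$ serve as $a$ and $a_j$. Hence, these keys identify every set of size at most $s$.

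A single dense row makes this bound useless. To handle dense rows, we let rows and columns share the work. Each node of the support carries a polynomial that is responsible only for its earlier neighbors, and each logit is the sum of two polynomial values. This gives the correct order for every support; see Appendix B.

**Theorem 3.** *Let $\mathcal E\subseteq[n]^2$ meet every row and have degeneracy $\delta$. Every stochastic matrix with support $\mathcal E$ is a limit of heads of dimension $4\delta+2$. For $d<\delta/2-1$, the limits of heads of dimension $d$ form a null set among the stochastic matrices with support $\mathcal E$.*

### 3.2 Heads for arbitrary matrices

By Theorem 3, typical dense targets need dimension of order $n$ as the error tends to zero. For a fixed error, we first replace the target by a sparse one.

Consider a doubly stochastic $P$ as a weighted bipartite graph. Its signless Laplacian factorizes over the edges as

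$$
\begin{bmatrix}I&P\\P^T&I\end{bmatrix}
=\sum_{i,j}P_{ij}\begin{bmatrix}e_i\\e_j\end{bmatrix}\begin{bmatrix}e_i\\e_j\end{bmatrix}^T .
$$

The theorem of Kyng et al. (2020) approximates this sum within $\varepsilon$ using only terms of weight $\Omega(\varepsilon^2)$. Both parts of the Laplacian are now useful. The off-diagonal block shows that the retained edges approximate $P$. The diagonal shows that each row retains only $O(\varepsilon^{-2})$ edges.

A general stochastic matrix may have very large column sums. We therefore rescale it by the vectors at which its $\ell_p$ norm is essentially attained. The entries that cannot be charged to their rows after this rescaling form a matrix with column sums $O(\|P\|_p)$, which we sparsify separately. See Appendix C for the details.

**Theorem 4.** *Let $1<p<\infty$ and $0<\varepsilon\le1$. Every stochastic matrix $P$ has a stochastic $(\varepsilon,p)$-approximation whose support lies in that of $P$ and which has at most $720(28/\varepsilon)^{p^*}$ nonzero entries in every row.*

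Together with Lemma 2, this bounds the head dimension independently of $n$. Heads can also produce dense matrices, so one might hope to do better without sparsifying. A counting argument rules this out and yields our main result; see Appendices D and E.

**Theorem 5.** *Let $1\le p\le\infty$ and $0<\varepsilon\le1/16$. The smallest $d$ such that every stochastic $n\times n$ matrix has an $(\varepsilon,p)$-approximation by a head of dimension $d$ is*

$$
\Theta_p\big(\min\{n,\varepsilon^{-p^*}\}\big),
$$

*where $\varepsilon^{-\infty}=\infty$. The upper bound holds with keys that do not depend on the target.*

The softmax is essential here. No matrix of rank less than $n$ is within distance less than one of the identity in any operator norm.

| Result | Targets | Accuracy | Head dimension |
|---|---|---|---|
| Bhojanapalli et al. (2020) | positive | exact | $\Theta(n)$ |
| Likhosherstov et al. (2023) | $s$ entries of bounded ratio per row and column | fixed, on ratios of entries | $O(s^2\log n)$ |
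| Sanford et al. (2023) | uniform on $s$ entries per row | arbitrary | $O(s)$ |
| Müller and Morris (2024) | normalized adjacency matrices | arbitrary | $O(n)$ |
| **Theorem 3** | any support of degeneracy $\delta$ | arbitrary | $\Theta(\delta)$ |
| **Theorem 5** | **all** | $\varepsilon$ in $\ell_p$ operator norm | $\Theta_p(\min\{n,\varepsilon^{-p^*}\})$ |

*Table 1: Dimension of a single head with real entries.*

If many rows attend to the same token, then $\|P\|_p$ is large, and a relative error bound says less. We therefore also prove a weighted version, in which each token counts in proportion to the attention it receives and $P$ has norm one. Here dense rows may be unavoidable, and we rely on Theorem 3.

**Theorem 6.** *Let $1<p<\infty$ and $0<\varepsilon\le1/16$. Let $P$ be stochastic, and let $\mu$ and $\nu=P^T\mu$ be positive vectors. There is a head $\hat P$ of dimension $O_p(\varepsilon^{-p^*})$ such that, for all $v\in\mathbb R^n$,*

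$$
\sum_i\mu_i\big|(\hat Pv-Pv)_i\big|^p\le\varepsilon^p\sum_j\nu_j|v_j|^p .
$$

## 4 Implementation details

Transformers use several heads and finite precision. Here, we determine how both affect the dimension, and then apply our results to graphs.

### 4.1 Multiple heads and finite precision

An *$H$-head layer* is a matrix $\sum_{h=1}^Hc_h\,\mathsf{softmax}(Q_hK_h^T)$. This is how multi-head attention acts from one value channel to one output channel. At accuracy $\varepsilon$, we allow real coefficients with $\sum_h|c_h|\le1/\varepsilon$. Our construction only uses $c_h=1/H$. The layer has *precision* $b$ if all entries of the $Q_h$ and $K_h$ are multiples of $2^{-b}$ in $[-2^b,2^b]$. Precision $\infty$ allows all real numbers.

The keys in (1) can require very large queries. To avoid this, we hash the tokens into buckets, so that each polynomial has degree $O(b)$, and we choose the angles at random. Repeating this $O(1+\log n/b)$ times identifies all required supports. We distribute each sparse row among the heads by the alias method (Walker, 1977). The resulting trade-off is optimal; see Appendix E.

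**Theorem 7.** *For every $1<p<\infty$, there is a constant $C_p$ with the following property. Suppose that*

$$
0<\varepsilon\le\tfrac1{16},\qquad n\ge\varepsilon^{-2p^*},\qquad 1\le H\le\varepsilon^{-p^*},\qquad C_p\log(\varepsilon^{-1}\log n)\le b\le\infty .
$$

*The smallest head dimension at which $H$-head layers of precision $b$ give an $(\varepsilon,p)$-approximation of every stochastic $n\times n$ matrix is*

$$
\Theta_p\!\left(\frac{\varepsilon^{-p^*}}{H}\Big(1+\frac{\log n}{b}\Big)\right).
$$

Thus, in this range, only the total dimension $Hd$ matters, up to constants. Moreover, logarithmic precision is already as good as infinite precision.

### 4.2 Positional encodings for graphs

For graph transformers, $[Q\;K]$ is a positional encoding, and the target is mean aggregation over neighbors.

**Corollary 8.** *Let $G$ be a graph without isolated nodes, with adjacency matrix $A$, degree matrix $D$, and degeneracy $\delta$.*

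1. *$G$ has adjacency-identifying embeddings of dimension $4\delta+2$.*
2. *For $0<\varepsilon\le1/16$, there is a head $\hat P$ of dimension $O(\varepsilon^{-2})$ with*
$$
\|D^{1/2}\hat PD^{-1/2}-D^{-1/2}AD^{-1/2}\|_2\le\varepsilon .
$$
*Some regular graphs require dimension $\Omega(\varepsilon^{-2})$.*

The factors $D^{\pm1/2}$ act on each token separately. They can be applied using degree embeddings, as in Müller and Morris (2024). Hence, a head whose dimension does not depend on the graph approximates normalized graph convolution on all node features.

## 5 Conclusion

We determined the head dimension needed to approximate arbitrary stochastic matrices, together with its dependence on the number of heads and the precision. The low-rank bottleneck persists when every row must be accurate in $\ell_1$. In the spectral norm, it is replaced by an error of order $d^{-1/2}$, however many tokens there are.

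These are representation results. The queries depend on the target, and we do not claim that training finds them. Our proof of Theorem 4 does not give an efficient algorithm, and our multi-head lower bound assumes bounded output coefficients. Removing these restrictions is a natural next step.

## Appendix A. Extended notation and cited results

For a positive vector $\mu$, the space $L_p(\mu)$ is $\mathbb R^n$ with norm $(\sum_i\mu_i|v_i|^p)^{1/p}$, or the maximum norm if $p=\infty$. Besides the Riesz–Thorin interpolation theorem and basic facts on semialgebraic dimension, we use two results.

**Fact A (Kyng et al., 2020).** *Let $\xi_e$ be finitely many independent real random variables with finite support, and let $u_e$ be vectors. Put*

$$
\sigma^2=\Big\|\sum_e\operatorname{Var}(\xi_e)\,(u_eu_e^T)^2\Big\|_2 .
$$

*Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^T\|_2\le4\sigma$.*

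**Fact B (Warren, 1968; see Alon, 1995).** *If $M\ge\ell$, then $M$ real polynomials of degree at most two in $\ell$ variables attain at most $(16eM/\ell)^\ell$ sign vectors in $\{-,0,+\}^M$.*

## Appendix B. Support-identifying keys

We first turn identification into approximation.

**Proof of Lemma 2.** Fix a row $i$ with support $B$, and take $a$ and $a_j$ from Definition 1. Put

$$
z_j=\max\{\ln S_{ij},-\tau\}\in[-\tau,0],\qquad q_i=\sum_{j\in B}z_ja_j-\tau a .
$$

The entries of $q_i$ satisfy the stated bound. The logit $\langle q_i,\kappa_l\rangle$ equals $z_l$ on $B$ and is at most $-\tau$ elsewhere. Hence, the vector $w$ of exponentiated logits is within $ne^{-\tau}$ of row $i$ of $S$ in $\ell_1$. Normalizing moves $w$ by $|\|w\|_1-1|\le ne^{-\tau}$ in $\ell_1$. Finally, a matrix whose rows have $\ell_1$ norm at most $\rho$ has $\ell_p$ operator norm at most $n\rho$. ∎

The next lemma lets the two endpoints of an edge share the work.

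**Lemma 9.** *Let $G$ be a graph with $N$ nodes, degeneracy $\delta$, and real edge weights $z_{uv}$. For every $\tau>0$, there are $C,T\in\mathbb R^{N\times(2\delta+1)}$ such that*

$$
Z=[C\;T]\,[T\;C]^T
$$

*has $Z_{uv}=z_{uv}$ on edges and $Z_{uv}\le-\tau$ at all other positions, including the diagonal.*

**Proof.** Number the nodes $1,\dots,N$ so that the set $B_v$ of earlier neighbors of each $v$ has size at most $\delta$. We define polynomials $f_v$ of degree at most $2\delta$ in this order. Let $g_v$ be the interpolating polynomial of degree less than $|B_v|$ with

$$
g_v(w)=z_{vw}-f_w(v)\qquad(w\in B_v),
$$

where $g_v=0$ if $B_v$ is empty. Set

$$
f_v(t)=g_v(t)-\beta_v\prod_{w\in B_v}(t-w)^2 .
$$

For every $\beta_v$, we have $f_v(w)+f_w(v)=z_{vw}$ for $w\in B_v$. The product is positive at every other node. Thus, for large $\beta_v$, we have $f_v(u)+f_u(v)\le-\tau$ for all $u\le v$ outside $B_v$. Later steps do not change these values.

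Let row $v$ of $C$ be the coefficient vector of $f_v$, and let row $v$ of $T$ be $(1,v,\dots,v^{2\delta})$. Then $Z_{uv}=f_u(v)+f_v(u)$. ∎

**Proof of Theorem 3.** For the upper bound, apply Lemma 9 to the bipartite graph $\mathcal E$ with $z_{ij}=\ln P_{ij}$. The block of $Z$ indexed by the rows and columns of $P$ has rank at most $4\delta+2$. Its softmax tends to $P$ as $\tau\to\infty$.

For the lower bound, take a subgraph of minimum degree $\delta$, with node set $U$ and edge set $\mathcal E'$. Then $|\mathcal E'|\ge\delta|U|/2$. Let $Y\subseteq\mathbb R^{\mathcal E'}$ be the closure of the image of the polynomial map

$$
(q_i,\kappa_j,\zeta_i)\longmapsto\big(\langle q_i,\kappa_j\rangle-\zeta_i\big)_{(i,j)\in\mathcal E'},
$$

where $q_i,\kappa_j\in\mathbb R^d$ and $\zeta_i\in\mathbb R$. This set is semialgebraic of dimension at most $(d+1)|U|$. For $d<\delta/2-1$, it is therefore a null set. It is also invariant under adding a constant to each row.

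If $P$ has support $\mathcal E$ and is a limit of heads of dimension $d$, then $(\ln P_{ij})_{\mathcal E'}\in Y$, as we see by taking the $\zeta_i$ to be the logarithms of the softmax normalizers. The entrywise logarithm is a diffeomorphism from the stochastic matrices with support $\mathcal E$ to $\mathbb R^{\mathcal E}$ modulo row constants. Hence, these $P$ form a null set. ∎

Lastly, we construct keys with small scale.

**Lemma 10.** *Let $r,s\ge1$ be integers, and let $B_1,\dots,B_n\subseteq[n]$ have size at most $s$. There are keys with entries in $[-1,1]$ and dimension at most $36s\lceil3\log n/r\rceil$ that identify every $B_i$ with scale $2^{33r}$.*

**Proof.** Put $g=\lceil s/r\rceil$ and $m=\min\{s,6r\}$. We run $L=\lceil3\log n/r\rceil$ independent rounds. In each round, every token $j$ independently receives a uniform bucket in $[g]$ and a uniform angle $\theta_j$.

Each pair of a round and a bucket gets a block of $2m+1$ coordinates. In each round, the key $\kappa_j$ contains $\varphi_m(\theta_j)$ in the block of its bucket and zeros in the other blocks. Considering the cases $s\le r$ and $s>r$ gives $g(2m+1)\le36s$, which proves the dimension bound.

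Fix $i$, $j$, and a round. Let $B$ consist of the elements of $B_i\setminus\{j\}$ in the bucket of $j$, and define $F_B$ by (2) with the angles of this round. Call the round *good* for $(i,j)$ if

$$
|B|\le m\qquad\text{and}\qquad F_B(\theta_j)\ge2^{-20r}.
$$

The size $|B|$ is binomial with mean at most $r$ and never exceeds $s$. Thus, $\Pr(|B|>m)\le(e/6)^{6r}\le2^{-6r}$.

Now condition on the buckets, with $|B|\le m$, and on $\theta_j$. The factors of $F_B(\theta_j)$ are independent. Each is distributed as $(2\sin(\pi t/2))^2\ge(2t)^2$ for a uniform $t\in[0,1]$. Since $\int_0^1(2t)^{-1/2}\,dt=\sqrt2$, we obtain

$$
\mathbb E\,F_B(\theta_j)^{-1/4}\le2^{3r}.
$$

Markov's inequality gives $\Pr(F_B(\theta_j)<2^{-20r})\le2^{-2r}$. So a round fails to be good with probability at most $2^{-6r}+2^{-2r}\le2^{-r}$. With probability at least $1-n^22^{-rL}\ge1-1/n$, every pair $(i,j)$ has a good round. Fix such an outcome.

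To define $a$ for $B_i$, consider each block, and let $B$ be the part of $B_i$ in its bucket. Put the coefficients of $2^{20r}F_B$ in this block if $|B|\le m$, and zeros otherwise. Every round contributes zero to $\langle a,\kappa_l\rangle$ for $l\in B_i$. For $l\notin B_i$, all contributions are nonnegative, and a good round for $(i,l)$ contributes at least one.

To define $a_j$ for $j\in B_i$, choose a good round for $(i,j)$ with its set $B$. Put the coefficients of $F_B/F_B(\theta_j)$ in the block of $j$ in that round, and zeros elsewhere. This vector satisfies the second condition of Definition 1.

The coefficients of every $F_B$ used are at most $2\sup F_B\le2\cdot4^{6r}$ in absolute value. Hence, all entries of $a$ and $a_j$ are bounded by $2^{32r+1}\le2^{33r}$. ∎

## Appendix C. Sparsifying stochastic matrices

We begin with a weighted statement, from which Theorems 4 and 6 both follow.

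**Lemma 11.** *Let $M$ be a nonnegative $n\times n$ matrix with row sums at most one. Let $x,y,\mu,\nu$ be positive vectors such that $W_{ij}=x_iM_{ij}y_j$ satisfies*

$$
\sum_jW_{ij}\le\mu_i,\qquad\sum_iW_{ij}\le\nu_j .
$$

*For every $0<\eta\le1/4$, there is a nonnegative matrix $M'$, supported within the support of $M$, with the following properties.*

1. *Corresponding row sums of $M'$ and $M$ differ by at most $\eta$.*
2. *For all $p$, the matrix $T_{ij}=x_i(M'_{ij}-M_{ij})y_j/\mu_i$ has norm at most $3\eta^{2/p^*}$ as a map $L_p(\nu)\to L_p(\mu)$.*
3. *Each nonzero entry of $M'$ can be assigned to its row or its column so that every row and column receives at most $360/\eta^2$ entries. Entries with $\mu_i\le\nu_j$ are assigned to their row.*

**Proof.** For $e=(i,j)$ in the support of $M$, define

$$
u_e=\Big(\sqrt{W_{ij}/\mu_i}\;e_i,\ \ \sqrt{W_{ij}/\nu_j}\;e_j,\ \ \sqrt{M_{ij}}\;e_i\Big)\in\mathbb R^{3n}.
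$$

The diagonal entries of $\sum_eu_eu_e^T$ are at most one, and each $u_e$ has three nonzero coordinates. By Cauchy–Schwarz, $\sum_eu_eu_e^T\preceq3I$.

Put $t=48/\eta^2$ and $\pi_e=\min\{1,t\|u_e\|_2^2\}$. Independently for each $e$, let $\xi_e=1/\pi_e$ with probability $\pi_e$, and $\xi_e=0$ otherwise. Then $\mathbb E\xi_e=1$ and $\operatorname{Var}(\xi_e)\|u_e\|_2^2\le1/t$. Thus, $\sigma^2\le3/t$ in Fact A, and some outcome satisfies

$$
\Big\|\sum_e(\xi_e-1)u_eu_e^T\Big\|_2\le\eta . \tag{3}
$$

Fix this outcome and set $M'_{ij}=\xi_{ij}M_{ij}$. The diagonal of the third block in (3) gives property 1. The diagonals of the three blocks also give

$$
\sum_j\frac{\xi_{ij}W_{ij}}{\mu_i}\le\frac54,\qquad
\sum_i\frac{\xi_{ij}W_{ij}}{\nu_j}\le\frac54,\qquad
\sum_j\xi_{ij}M_{ij}\le\frac54 . \tag{4}
$$

The $(1,2)$ block in (3) has entries $(\xi_{ij}-1)W_{ij}/\sqrt{\mu_i\nu_j}$. Hence, $T$ has norm at most $\eta$ for $p=2$. By (4) and $|\xi_{ij}-1|\le\xi_{ij}+1$, it has norm at most $3$ for $p=1$ and $p=\infty$. These three bounds also hold for complex vectors. The Riesz–Thorin theorem gives the bound $\eta^{2/p^*}3^{1-2/p^*}$, which proves property 2.

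Every retained entry satisfies $\xi_e\|u_e\|_2^2\ge1/t$. Assign it to its column if the second nonzero coordinate of $u_e$ is strictly larger than the other two, and to its row otherwise. Entries with $\mu_i\le\nu_j$ then go to their row. An entry assigned to a column contributes at least $1/(3t)$ to the second sum in (4). An entry assigned to a row contributes at least $1/(3t)$ to the first or the third sum. Therefore, no row or column receives more than $3t\cdot\frac52=360/\eta^2$ entries. ∎

**Proof of Theorem 4.** We first choose weights, following the classical converse of Schur's test (Gagliardo, 1965). Let $P_+=P+\frac1n\mathbf 1\mathbf 1^T$ and $\lambda=\|P_+\|_p$. Then

$$
1\le\lambda\le\|P\|_p+1\le2\|P\|_p .
$$

Choose nonnegative $x,y$ that maximize $x^TP_+y$ subject to $\|x\|_{p'}=\|y\|_p=1$. The equality case of Hölder's inequality gives

$$
(P_+y)_i=\lambda x_i^{p'-1},\qquad(P_+^Tx)_j=\lambda y_j^{p-1}. \tag{5}
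$$

Since $P_+$ is positive, so are $x$ and $y$. Split $P=M_1+M_2$, where $M_1$ contains the entries with $x_i^{p'}\le y_j^p$.

By (5), Lemma 11 applies to $M_1$ with these $x,y$ and with

$$
\mu_i=\lambda x_i^{p'},\qquad\nu_j=\lambda y_j^p . \tag{6}
$$

On the support of $M_2$, we have $x_i>y_j^{p/p'}=y_j^{p-1}$. Consequently,

$$
\sum_i(M_2)_{ij}\le y_j^{1-p}\sum_ix_iP_{ij}\le\lambda .
$$

The row sums of $M_2$ are at most $1\le\lambda$. So Lemma 11 applies to $M_2$ with $x$ and $y$ replaced by $\mathbf 1$, and with $\mu=\nu=\lambda\mathbf 1$. These weights also have the form (6).

In both applications, $\mu_i\le\nu_j$ on the entire support. Hence, each of the resulting matrices $M_1',M_2'$ has at most $360/\eta^2$ nonzero entries per row.

We next translate property 2 for weights of the form (6). Given $v\in\mathbb R^n$, put $g_j=v_j/y_j$. Since $p(p'-1)=p'$,

$$
\|g\|_{L_p(\nu)}^p=\lambda\|v\|_p^p,\qquad
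\|Tg\|_{L_p(\mu)}^p=\lambda^{1-p}\|(M'-M)v\|_p^p .
$$

It follows that $\|M'-M\|_p\le3\lambda\eta^{2/p^*}$ in both applications.

Let $P'=M_1'+M_2'$, and let $R$ be the diagonal matrix of its row sums. These lie in $[1-2\eta,1+2\eta]$. The matrix $S=R^{-1}P'$ is stochastic, and

$$
S-P=R^{-1}(P'-P)+(R^{-1}-I)P .
$$

Therefore,

$$
\|S-P\|_p\le12\lambda\eta^{2/p^*}+4\eta\|P\|_p\le28\eta^{2/p^*}\|P\|_p .
$$

Taking $\eta=(\varepsilon/28)^{p^*/2}\le1/4$ gives the stated error and sparsity. ∎

**Proof of Theorem 6.** Apply Lemma 11 with $M=P$, $x=\mu$, $y=\mathbf 1$, and $\eta=(\varepsilon/16)^{p^*/2}$. Then $T=M'-P$. By Jensen's inequality, $P$ has norm at most one as a map $L_p(\nu)\to L_p(\mu)$. Normalizing the rows of $M'$ as above gives a stochastic $S$ whose distance from $P$ in this operator norm is at most

$$
6\eta^{2/p^*}+2\eta\le\varepsilon/2 .
$$

By property 3, every set $U$ of rows and columns spans at most $360|U|/\eta^2$ nonzero entries of $S$. Thus, the support of $S$ has degeneracy at most $720/\eta^2$. By Theorem 3, a head of dimension $O(\eta^{-2})$ lies within $\varepsilon/2$ of $S$. ∎

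## Appendix D. Lower bounds

Let $k\ge1$ and $m\ge32$ be integers, and put $N=km$. Let $\mathcal A_{k,m}$ be the set of $k\times k$ block matrices whose blocks are $m\times m$ permutation matrices. For $A\in\mathcal A_{k,m}$, the matrix $A/k$ is doubly stochastic. We first show that approximations of these matrices have many different threshold patterns.

**Lemma 12.** *Let $1\le p\le\infty$ and $\varepsilon\le k^{-1/p^*}/16$. For each $A\in\mathcal A_{k,m}$, let $\hat P_A$ satisfy $\|\hat P_A-A/k\|_p\le\varepsilon$, and let $X_A$ be entrywise within $1/(4k)$ of $\hat P_A$. Let $\chi_A$ be the binary matrix that marks the entries of $X_A$ exceeding $1/(2k)$. Then the $\chi_A$ take at least $m^{Nk/4}$ distinct values.*

**Proof.** Put $E=\hat P_A-A/k$. If $p\ge2$, each row of $E$ has $\ell_{p'}$ norm at most $\varepsilon$. The number of its entries of absolute value at least $1/(4k)$ is then at most

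$$
(4k\varepsilon)^{p'}\le(k^{1/p'}/4)^{p'}\le k/4 .
$$

If $p\le2$, the same argument applies to the columns, with $p$ in place of $p'$. At all other positions, $\chi_A$ agrees with $A$. So $\chi_A$ and $A$ differ in at most $Nk/4$ entries.

A member of $\mathcal A_{k,m}$ is specified by $Nk$ symbols from $[m]$, one for each row and block column. If $\chi_A=\chi_{A'}$, then $A$ and $A'$ differ in at most $Nk/2$ entries, and hence in at most $Nk/4$ symbols. Each value of $\chi_A$ thus arises from at most $2^{Nk}m^{Nk/4}$ matrices. Since $|\mathcal A_{k,m}|=(m!)^{k^2}\ge(m/e)^{Nk}$, the number of values is at least

$$
\big(m^{3/4}/(2e)\big)^{Nk}\ge m^{Nk/4}. \qquad ∎
$$

For $n\ge N$, we use the targets $(A/k)\oplus I_{n-N}$, which have norm one. The leading $N\times N$ block of an $(\varepsilon,p)$-approximation then serves as $\hat P_A$.

The entries in any $N\times N$ block of a head have the form $\exp(\langle q_i,\kappa_j\rangle-\zeta_i)$. We treat the $\zeta_i$ as free variables. Comparing an entry with a fixed positive threshold then amounts to taking the sign of a quadratic polynomial in $N(2d+1)\le3Nd$ variables. We add dummy variables so that there are exactly $3Nd$.

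**Lemma 13.** *Let $1\le p\le\infty$, $\varepsilon\le k^{-1/p^*}/16$, and $N=32k$. Suppose that for every $A\in\mathcal A_{k,32}$, some $N\times N$ block of a head of dimension $d$ is within $\varepsilon$ of $A/k$ in $\ell_p$ operator norm. Then $d\ge ck$ for an absolute constant $c>0$.*

**Proof.** Put $\alpha=3d/N$. We may assume $\alpha\le1$. Apply Lemma 12 with $X_A=\hat P_A$. Each $\chi_A$ is determined by the signs of $N^2$ fixed quadratic polynomials in $\alpha N^2$ variables. By Fact B,

$$
(16e/\alpha)^{\alpha N^2}\ge32^{N^2/128}.
$$

Since $\alpha\ln(16e/\alpha)\to0$ as $\alpha\to0$, this bounds $\alpha$ below by an absolute constant. ∎

**Lemma 14.** *Under the assumptions of Theorem 7, put $k=\lfloor(16\varepsilon)^{-p^*}\rfloor$. If $H$-head layers of dimension $d$ and precision $b$ give an $(\varepsilon,p)$-approximation of every doubly stochastic $n\times n$ matrix, then*

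$$
Hd\ge\max\Big\{\frac k{64},\ \frac{k\log n}{192\,b}\Big\}.
$$

**Proof.** The assumptions give $1\le k\le\sqrt n/256$ and $H\le\sqrt n$. They also give $1/\varepsilon\le16(2k)^{1/p^*}\le32k$.

In both parts of the proof, we choose some $m\ge32k$ and round each $c_h$ toward zero to a multiple of $m^{-2}$. Since $|c_h|\le m$, there are at most $(2m^3+1)^H\le m^{4H}$ rounded coefficient vectors.

For the first bound, we may assume $Hd\le k$. Take $m=32k$, so that $N=m^2/32\le n$. Form $X_A$ by rounding the coefficients and also rounding the entries in the leading block of each head down to multiples of $m^{-2}$. The entrywise error is at most

$$
\frac{\sum_h|c_h|+H}{m^2}\le\frac2m<\frac1{4k}.
$$

The rounded block of one head is determined by $N^2m^2$ threshold comparisons. By Fact B, it takes at most $(16eNm^2/3)^{3Nd}\le m^{12Nd}$ values. Lemma 12 now gives

$$
m^{Nk/4}\le m^{12NdH+4H}\le m^{16NdH},
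$$

so $Hd\ge k/64$.

For the second bound, let $b$ be finite and take $m=\lfloor n/k\rfloor$. Then $m\ge\max\{32k,\sqrt n\}$ and $N\ge n/2$. Form $X_A$ by rounding only the coefficients, which causes an error of at most $H/m^2\le1/m$. Each of the $2ndH$ query and key entries takes at most $2^{4b}$ values. Hence,

$$
n^{nk/16}\le m^{Nk/4}\le2^{8bndH}\,m^{4H}\le2^{12bndH}.
$$

Taking logarithms proves the second bound. ∎

## Appendix E. Proofs of the main results

**Proof of Theorem 5.** The rows of $K=I_n$ identify every subset of $[n]$, so dimension $n$ suffices by Lemma 2.

For $1<p<\infty$, apply Theorem 4 with error $\varepsilon/2$. This gives a stochastic $S$ with at most $s=\lceil720(56/\varepsilon)^{p^*}\rceil$ nonzero entries per row. By Lemma 2 with the keys (1), some head of dimension $2s+1$ is within $\varepsilon/2$ of $S$. Since $\|P\|_p\ge1$, this head is an $(\varepsilon,p)$-approximation of $P$. Neither choice of keys depends on $P$.

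For the lower bound, let $k$ be the largest integer with $k\le n/32$ and, if $p^*<\infty$, also $k\le(16\varepsilon)^{-p^*}$. If $k=0$, then $n<32$, and $d\ge1$ suffices. Otherwise, Lemma 13 gives $d\ge ck=\Omega_p(\min\{n,\varepsilon^{-p^*}\})$. ∎

**Proof of Theorem 7.** Lemma 14 gives the lower bound. For the upper bound, it suffices to treat finite $b$, since the case $b=\infty$ follows by taking any admissible $b\ge\log n$. Let $S$ and $s$ be as in the preceding proof.

*Splitting among the heads.* Partition the support of each row of $S$ into $H$ groups, possibly empty, of size at most $\lceil s/H\rceil$. We split the row into $H$ pieces of mass $1/H$, each meeting at most two groups.

Suppose that $h\ge2$ groups of total mass $h/H$ remain. A lightest group has mass at most $1/H$, and a heaviest among the others has mass at least $1/H$. Form a piece from all of the former and enough of the latter, and discard the former. The last remaining group forms the last piece.

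Multiplying the pieces by $H$ gives $S=\frac1H\sum_hS_h$, where each $S_h$ is stochastic with at most

$$
s'=2\lceil s/H\rceil\le4s/H
$$

nonzero entries per row. Here we used $H\le s$.

*Constructing the heads.* Put $r=\lfloor b/66\rfloor$, which is positive if $C_p$ is large, and put $\tau=\ln(16n^2/\varepsilon)$. Lemmas 10 and 2 give a head within $\varepsilon/8$ of each $S_h$. Its dimension is at most

$$
d=36s'\lceil3\log n/r\rceil=O_p\!\left(\frac{\varepsilon^{-p^*}}H\Big(1+\frac{\log n}b\Big)\right).
$$

Its key entries are bounded by one, and its query entries are bounded by $\Gamma=(s'+1)\tau2^{b/2}$. The average $\hat P$ of these heads satisfies $\|\hat P-P\|_p\le\frac58\varepsilon\|P\|_p$.

*Rounding.* Round all query and key entries toward zero to multiples of $2^{-b}$. Each logit changes by at most $d(1+\Gamma)2^{-b}$. The quantities $d$, $s'$, and $\tau$ are all at most $(\varepsilon^{-1}\log n)^{O(p^*)}$. So, for large enough $C_p$, we have $\Gamma\le2^b$, and each logit changes by at most $\varepsilon/32$.

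Every entry of $\hat P$ then changes by a factor in $[e^{-\varepsilon/16},e^{\varepsilon/16}]$, hence by at most an $\varepsilon/8$ fraction of its value. Since $\hat P$ is nonnegative, the change has operator norm at most

$$
\tfrac\varepsilon8\|\hat P\|_p\le\tfrac\varepsilon4\|P\|_p .
$$

The total error is less than $\varepsilon\|P\|_p$. ∎

**Proof of Corollary 8.** For part 1, apply Lemma 9 to $G$ with all edge weights zero and $\tau=1$. Use the embeddings $[C\;T]$, the identity as query projection, and the exchange of the two halves as key projection. Each row of the score matrix attains its maximum exactly at the node's neighbors.

For part 2, apply Theorem 6 with $p=2$, $P=D^{-1}A$, and $\mu$ the degree vector. Then $\nu=\mu$, and the conclusion is the stated inequality.

For the lower bound, let $k=\lfloor(16\varepsilon)^{-2}\rfloor$ and take the $k$-regular bipartite graphs whose biadjacency matrices lie in $\mathcal A_{k,32}$. Here $D=kI$, so an off-diagonal block of the head is within $\varepsilon$ of the biadjacency matrix divided by $k$. By Lemma 13, one of these graphs requires dimension $\Omega(\varepsilon^{-2})$. ∎
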